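# An anchored alternating direction method for separable monotone variational inequalities without Lagrange multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone variational inequalities whose blocks are coupled by a linear constraint $Au=b$. The block operators are only continuous, and no Lagrange multiplier is assumed to exist. We give a method that uses projections, function evaluations and products with $A$ and $A^\top$. If the problem is feasible and the product of the block sets has diameter $D$, then
$$O\big((\|A\|D/\delta)\ln(2+G/\varepsilon)\big)$$
products give stationarity residual $\varepsilon$ and constraint violation $\delta\le\|A\|D$. Here $G$ is the norm of the operator at a feasible point. If a multiplier $\lambda^*$ exists, $G$ may be replaced by $\delta\|\lambda^*\|/D$. For $\delta\le\|A\|D/200$, this order is optimal among dimension-free bounds for deterministic methods. A variant that needs only a bound on $\|A\|$ allows unbounded sets and converges to a primal-dual solution whenever there is one. If the primal solution set is nonempty and bounded, its outputs approach that set, with residual $O(\ln K/K)$ after $K$ iterations. Without multipliers, no deterministic method that accesses the sets only by projections can guarantee convergence to a single solution.

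**Keywords.** variational inequalities; alternating direction method; Lagrange multipliers; anchoring; global convergence; optimal complexity.

**AMS Subject Classification:** 90C33, 65K15, 90C60

## 1 Introduction

The problem of this paper is the separable variational inequality (VI): find $u^*\in\Omega$ such that
$$\langle T(u^*),u-u^*\rangle\ge0\qquad\forall u\in\Omega,\tag{1}$$
where $u=(u_1,\dots,u_p)$, $T(u)=(f_1(u_1),\dots,f_p(u_p))$ and
$$\mathcal U=\mathcal X_1\times\dots\times\mathcal X_p,\qquad \Omega=\{u\in\mathcal U: Au:=A_1u_1+\dots+A_pu_p=b\}.$$
Each $\mathcal X_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex, each $f_i:\mathcal X_i\to\mathbb R^{n_i}$ is continuous and monotone, and $b\in\mathbb R^m$. The number of blocks and the ranks of the $A_i$ are arbitrary. We write $\Omega^*$ for the solution set and fix a number $\alpha>0$ with $\|A\|\le\alpha$.

Dualizing the linear constraint leads to the problem of finding $w^*\in\mathcal W=\mathcal U\times\mathbb R^m$ such that
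$$\langle Q(w^*),w-w^*\rangle\ge0\quad\forall w\in\mathcal W,\qquad Q(u,\lambda)=\big(T(u)-A^\top\lambda,\ Au-b\big).\tag{2}$$
Its solution set is denoted by $\mathcal W^*$.

The alternating direction method of Gabay and Mercier [7] solves a smaller problem for each block and then updates $\lambda$. He and Zhou [9] replaced these subproblems by projections in a linear case. Liu [13] gave a projection method for three continuous monotone blocks. The main result of that paper, Theorem 3.2, states that if $\mathcal W^*\ne\emptyset$, then a scaled residual tends to zero and the iterates converge to a point of $\mathcal W^*$. It gives no rate. Johnstone and Eckstein [11] proved convergence under continuity for general projective splitting, also assuming a primal-dual solution.

The best residual rates for Lipschitz operators come from Halpern's anchoring [8], as developed in [20, 12, 3, 10]. Applied to (2) with an $L$-Lipschitz $T$, these methods reach residual $\varepsilon$ in $O((L+\|A\|)\|w^0-w^*\|/\varepsilon)$ steps. For residual bounds in convex programming, see [17] and its references.

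These guarantees for (2) depend on a multiplier, which may be very large or may not exist. It is asserted in [13] that $\Omega^*\neq\emptyset$ implies $\mathcal W^*\ne\emptyset$, but this is false. Take $p=3$, $A_i=I$, $b=0$, let each $\mathcal X_i$ be the unit disc centred at $(0,1)$, and let $f_1\equiv(1,0)$ and $f_2=f_3\equiv0$. Then $\Omega=\Omega^*=\{0\}$. The normal cones at $0$ are vertical, so the first coordinate of a multiplier would have to equal both $1$ and $0$.

The multiplier-free bounds that we know concern other measures of error. For convex programs, objective accuracy $\varepsilon$ can be reached by penalty methods in $O(\varepsilon^{-3/2})$ projections [14], or by level-set methods with logarithmically many subproblems [2]. For VIs with functional constraints, Zhang, He and Muehlebach [22] bound the weak gap after $O(\varepsilon^{-2})$ quadratic programs. The $O(\varepsilon^{-1})$ weak gap bound of Wu, Luo and Ouyang [19] assumes Slater's condition and a bound on the multiplier.

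We bound the residual itself. Let $N_{\mathcal U}$ be the normal cone. We call $w=(u,\lambda)\in\mathcal W$ an *$(\varepsilon,\delta)$-solution* if, for some $e\in T(u)+N_{\mathcal U}(u)-A^\top\lambda$,
$$\|e\|\le\varepsilon,\qquad\|Au-b\|\le\delta,\qquad\langle\lambda,Au-b\rangle\le0.\tag{3}$$
The sign condition ensures that $\langle T(u),u-v\rangle\le\varepsilon\|u-v\|$ for all $v\in\Omega$, however large $\lambda$ is.

Suppose that $\mathcal U$ has diameter at most $D$, that $\delta\le\alpha D$, and that $G=\|T(v)\|$ for some $v\in\Omega$. Our main result, Theorem 3.2, gives an $(\varepsilon,\delta)$-solution after
$$N=O\left(\frac{\alpha D}{\delta}\,\ln\left(2+\min\left\{\frac G\varepsilon,\ \frac{\delta\|\lambda^*\|}{\varepsilon D}\right\}\right)\right)\tag{4}$$
products with $A$ and $A^\top$, where $\|\lambda^*\|=\infty$ if there is no multiplier. Thus the multiplier enters at most logarithmically, and (4) holds for all continuous monotone $f_i$. If $f_i$ is $L_i$-Lipschitz, block $i$ uses $O(N+L_iD/\varepsilon)$ projections and evaluations. For $\delta\le\alpha D/200$ and unrestricted dimension, Theorem 3.4 shows that (4), including the logarithm, is optimal for deterministic methods.

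Theorem 3.3 treats unbounded sets. It keeps both conclusions of [13, Theorem 3.2] when $\mathcal W^*\neq\emptyset$. It proves the first conclusion assuming only $\Omega^*\ne\emptyset$, and gives the rate $O(\ln K/K)$ when $\Omega^*$ is also bounded. Theorem 3.5 shows that the second conclusion cannot be extended to all problems with $\Omega^*\ne\emptyset$ by any deterministic projection method, even for the primal iterates.

We build on the anchored extra-proximal step of Jiang and Yoon [10], which extends the fast extragradient method [12, 3]. The new ingredient is to anchor $u$ and $\lambda$ with different weights, while the primal steps grow geometrically and the dual steps shrink geometrically. We show that a potential still decreases under this change of metric. Related ideas are the oppositely varying steps of Chambolle and Pock [4], which need strong convexity, and the geometrically growing regularization of Allen-Zhu [1].

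Section 2 collects the tools. Section 3 presents the algorithms, their convergence and the lower bounds. Section 4 concludes.

## 2 Preliminaries

Norms are Euclidean, and $P_{\mathcal X}$ is the projection onto a nonempty closed convex set $\mathcal X$. It is nonexpansive, and $x=P_{\mathcal X}(y)$ if and only if $x\in\mathcal X$ and $y-x\in N_{\mathcal X}(x)$.

**Lemma 2.1** Let $F$ be continuous and monotone on $\mathcal X$.

(1) For $y\in\mathcal X$, the quantity $\|y-P_{\mathcal X}(y-\beta F(y))\|$ is nondecreasing in $\beta>0$, and its quotient by $\beta$ is nonincreasing.

(2) A point $x\in\mathcal X$ solves the VI given by $F$ and $\mathcal X$ if and only if $\langle F(v),x-v\rangle\le0$ for all $v\in\mathcal X$. In particular, the solution set is closed and convex.

(3) If $F$ is strongly monotone, this VI has exactly one solution.

**Proof.** These facts are standard; see [6], and for (1) also the proof of [13, Lemma 2.3]. ∎

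**Remark 2.1** The residual used in [13] is
$$r(w,\beta)=\Big(u-P_{\mathcal U}\big[u-\beta\big(T(u)-A^\top(\lambda-Au+b)\big)\big],\ \beta(Au-b)\Big).$$
If $e\in T(u)+N_{\mathcal U}(u)-A^\top\lambda$, then $u=P_{\mathcal U}[u-\beta(T(u)-A^\top\lambda-e)]$. Hence
$$\sup_{\beta>0}\|r(w,\beta)\|/\beta\le\|e\|+(1+\alpha)\|Au-b\|.\tag{5}$$

The next identity underlies the potential arguments of [12, 10].

**Lemma 2.2** Let $\tau'\ge0$, $t>0$, $\tau=\tau'+t$ and $\theta=\tau'/\tau$. For vectors $x,x',e,e'$, put $\bar x=\theta(x'-te')$ and $g=(\theta x'-x)/t$. Then
$$\begin{aligned}&\big[\tau^2\|e\|^2+2\tau\langle e,x\rangle\big]-\big[\tau'^2\|e'\|^2+2\tau'\langle e',x'\rangle\big]\\&\qquad=\tau^2\|e-g\|^2-\frac{\tau^2}{t^2}\|x-\bar x\|^2-\frac{2\tau\tau'}t\langle e-e',x-x'\rangle.\end{aligned}\tag{6}$$

**Proof.** The definition of $g$ gives
$$\frac{\tau\tau'}t(x-x')=-\tau x-\tau^2g=-\tau'x'-\tau\tau'g.$$
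Pair the middle expression with $e$ and the last one with $e'$. It follows that the left side of (6), plus $(2\tau\tau'/t)\langle e-e',x-x'\rangle$, equals $\tau^2\|e-g\|^2-\|\tau g-\tau'e'\|^2$. Finally, $\tau g-\tau'e'=(\tau/t)(\bar x-x)$. ∎

The following lemma makes our block steps explicit.

**Lemma 2.3** Let $F$ be continuous and strongly monotone with modulus $1$ on $\mathcal X$, and let $\bar x$ be any point of the space. There is a procedure, using only $P_{\mathcal X}$ and values of $F$ on $\mathcal X$, that stops after finitely many steps with
$$x\in\mathcal X,\qquad d\in F(x)+N_{\mathcal X}(x),\qquad\|d\|\le\tfrac12\|x-\bar x\|.\tag{7}$$
If $F$ is $L$-Lipschitz with $L\ge1$, it uses $O(L)$ projections and evaluations, without knowing $L$.

**Proof.** We run two procedures alternately, one projection or evaluation at a time, until one of them produces (7). The first always terminates. The second takes $O(L)$ steps in the Lipschitz case.

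(I) The first is Tseng's method [18], started at $y_0=P_{\mathcal X}(\bar x)$. Let $\beta_i$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ for which $x_i=P_{\mathcal X}(y_i-\beta_iF(y_i))$ satisfies
$$\beta_i\|F(x_i)-F(y_i)\|\le\tfrac12\|x_i-y_i\|.$$
It exists by Lemma 2.1(1) and continuity. Put
$$d_i=(y_i-x_i)/\beta_i+F(x_i)-F(y_i)\in F(x_i)+N_{\mathcal X}(x_i),\qquad y_{i+1}=P_{\mathcal X}(y_i-\beta_id_i).$$
Let $x^\circ$ solve the VI given by $F$ and $\mathcal X$. If $\bar x=x^\circ$, then $d_0=0$ and (7) holds. Assume $\bar x\ne x^\circ$. Since $\langle d_i,x_i-x^\circ\rangle\ge\|x_i-x^\circ\|^2$, we have
$$\begin{aligned}\|y_{i+1}-x^\circ\|^2&\le\|y_i-x^\circ\|^2+\|\beta_id_i-(y_i-x_i)\|^2-\|y_i-x_i\|^2\\&\le\|y_i-x^\circ\|^2-\tfrac34\|y_i-x_i\|^2.\end{aligned}$$
So $\{y_i\}$ is bounded and $x_i-y_i\to0$. Also $\|d_i\|\le\frac32\|x_i-y_i\|/\beta_i$.

If $\beta_i<1$, let $x_i'$ be the rejected point for the step $2\beta_i$. Lemma 2.1(1) gives $\|x_i-y_i\|\le\|x_i'-y_i\|\le2\|x_i-y_i\|$. The rejection then gives $\|x_i-y_i\|/\beta_i\le4\|F(x_i')-F(y_i)\|$. As $F$ is uniformly continuous on bounded subsets of $\mathcal X$, we obtain $d_i\to0$. Hence $x_i\to x^\circ\ne\bar x$, and (7) eventually holds.

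(II) The second is the fast extragradient method [12, 3]. Translate so that $\bar x=0$. For $M=1,2,4,\dots$, start from $x_0=d_0=0$ and compute, for $i=1,\dots,4M$ and $\theta=(i-1)/i$,
$$y_i=\theta(x_{i-1}-d_{i-1}/M),\qquad x_i=P_{\mathcal X}\big(\theta x_{i-1}-F(P_{\mathcal X}y_i)/M\big),$$
$$g_i=M(\theta x_{i-1}-x_i),\qquad d_i=g_i+F(x_i)-F(P_{\mathcal X}y_i)\in F(x_i)+N_{\mathcal X}(x_i).$$
If $M\ge L$, then $\|d_i-g_i\|\le M\|x_i-y_i\|$. Sum (6) with $t=1/M$ and $\tau=i/M$, using monotonicity. This gives $16\|d_{4M}\|^2+8\langle d_{4M},x_{4M}\rangle\le0$, which implies (7). The work up to the first $M\ge L$ is $O(L)$. ∎

For the lower bounds we need a version of a classical result on linear equations [15]. Randomized counterparts are proved in [5, 16].

**Lemma 2.4** Let $0<\gamma\le\frac12$, $n=2N+3$ and $c=(1,0,\dots,0)^\top\in\mathbb R^n$. Suppose a deterministic algorithm makes at most $N$ products with an unknown $n\times n$ matrix $B$ or its transpose and returns $y$. Then there is a matrix $B$ with $\|B\|\le1$ and $\|B^{-1}\|\le4/\gamma$ for which
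$$\|By-c\|\ge\exp(-4\gamma(N+1)).$$

**Proof.** Let $S$ have ones on the first subdiagonal and zeros elsewhere. Put $J_0=I-(1-\gamma)S$ and $J=\frac12\operatorname{diag}(\sqrt\gamma,1,\dots,1)J_0$. Then $\|J\|\le1$. The geometric series gives $\|J_0^{-1}\|\le1/\gamma$ and $\|J_0^{-1}c\|\le\gamma^{-1/2}$, so $\|J^{-1}\|\le4/\gamma$. The vector
$$z=\big(1,\ \sqrt\gamma(1-\gamma)^{-1},\ \dots,\ \sqrt\gamma(1-\gamma)^{-(n-1)}\big)^\top$$
is orthogonal to the first $n-1$ columns of $J$. Since $\gamma(1-\gamma)^{-2i}\le(1-\gamma)^{-2i}-(1-\gamma)^{-2(i-1)}$, we have $\|z\|\le(1-\gamma)^{-(n-1)}$. Thus every $y'$ with last coordinate zero satisfies
$$\|Jy'-c\|\ge1/\|z\|\ge\exp(-4\gamma(N+1)).$$

Take $B=O_1JO_2^\top$, where the orthogonal matrices $O_1,O_2$ are built during the run and $O_1c=c$. After $i$ products, the first $2i+1$ columns of both are fixed. For a new product with $B$, choose column $2i+2$ of $O_2$ so that the query lies in the span of its first $2i+2$ columns. For a product with $B^\top$, do the same with $O_1$. Then extend both matrices to $2i+3$ columns. As $J$ is bidiagonal, these columns determine the answer. At the end, complete $O_2$ so that $y$ lies in the span of its first $n-1$ columns, and take $y'=O_2^\top y$. ∎

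## 3 Algorithm and convergence

For $q\ge1$ and $t>0$, put $s=1/(4\alpha^2t)$ and define
$$t_k=tq^{k-1},\qquad s_k=sq^{-k},\qquad\tau_k=\sum_{i=1}^kt_i,\qquad\sigma_k=\sum_{i=1}^ks_i,$$
$$\theta_k=\tau_{k-1}/\tau_k,\qquad\omega_k=q^{-k},\qquad R_k=\sqrt{t/s}\,\sigma_k,$$
with $\tau_0=\sigma_0=0$. Reversing the geometric sum gives the first identity below, and the others follow from it:
$$\frac ts\sigma_k=\omega_k\tau_k,\qquad\frac{\sigma_{k-1}}{\sigma_k}=q\theta_k,\qquad\frac ts\,\frac{\sigma_k\sigma_{k-1}}{s_k}=\frac{\tau_k\tau_{k-1}}{t_k},\qquad R_k=2\alpha\tau_ks_k=\frac{\tau_k}{2\alpha qt_k}.\tag{8}$$
If $q=1+\eta>1$, then
$$\tau_k=\frac{t(q^k-1)}\eta,\qquad R_k=\frac{1-\omega_k}{2\alpha\eta}.\tag{9}$$
The third identity in (8) is the reason for this choice of steps. It allows us to add a primal and a dual copy of (6) so that the terms containing $A$ in the last inner products cancel. Let $\mathbb B_\rho=\{\xi\in\mathbb R^m:\|\xi\|\le\rho\}$.

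**Algorithm 3.1**

**Step 0:** Choose $u^0\in\mathcal U$, $q\ge1$, $t>0$ and $\rho\ge0$. Set $\lambda^0=0$, $e^0=0$, $h^0=0$ and $k=1$.

**Step 1:** Compute
$$\hat u=u^0+\theta_k(u^{k-1}-u^0),\qquad\bar u=\hat u-\theta_kt_ke^{k-1},$$
$$\hat\lambda=q\theta_k\lambda^{k-1},\qquad\bar\lambda=\hat\lambda-q\theta_ks_kh^{k-1}.$$

**Step 2:** For each block $i$, apply Lemma 2.3 to $\mathcal X_i$, the point $\bar u_i$ and the map $F(x)=x-\hat u_i+t_k(f_i(x)-A_i^\top\bar\lambda)$. Call the result $(u_i^k,d_i^k)$, and put
$$\pi^k=A^\top\bar\lambda+(d^k+\hat u-u^k)/t_k.$$

**Step 3:** Update the multiplier:
$$\xi^k=P_{\mathbb B_\rho}(\hat\lambda/s_k-A\bar u+b),\qquad\lambda^k=\hat\lambda-s_k(A\bar u-b+\xi^k).$$

**Step 4:** Put $e^k=\pi^k-A^\top\lambda^k$ and $h^k=Au^k-b+\xi^k$. Increase $k$ by one and return to Step 1.

An iteration uses four products with $A$ or $A^\top$, and the blocks can be treated in parallel. By construction,
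$$\pi^k\in T(u^k)+N_{\mathcal U}(u^k),\qquad\lambda^k\in N_{\mathbb B_\rho}(\xi^k),\qquad\langle\xi^k,\lambda^k\rangle=\rho\|\lambda^k\|.\tag{10}$$
The algorithm commutes with translations of $u$, so we take $u^0=0$ in its analysis. Define
$$g^k=\frac{\hat u-u^k}{t_k},\qquad\tilde g^k=\frac{\hat\lambda-\lambda^k}{s_k},\qquad E_k=\big(\tau_k^2\|e^k-g^k\|^2+R_k^2\|h^k-\tilde g^k\|^2\big)^{1/2}.$$

**Theorem 3.1** Let $u^0=0$. For all $k\ge1$,
$$V_k:=\tau_k^2\|e^k\|^2+2\tau_k\langle e^k,u^k\rangle+R_k^2\|h^k\|^2+2\omega_k\tau_k\langle h^k,\lambda^k\rangle\le-\frac13\sum_{i=1}^kE_i^2.\tag{11}$$
For $v\in\Omega$ and $z^k=(1-\omega_k)u^k+\omega_kv$,
$$\|\tau_ke^k+z^k\|^2+R_k^2\|h^k\|^2+\tfrac13E_k^2\le\|z^k\|^2-2\omega_k\tau_k\langle\pi^k,u^k-v\rangle.\tag{12}$$
If $(1-\omega_k)\|h^k\|\le\rho$, then also
$$\langle T(v),u^k-v\rangle\le\langle T(u^k),u^k-v\rangle\le\frac{\|v\|^2}{2\tau_k}\qquad\forall v\in\Omega.\tag{13}$$

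**Proof.** Put $V_0=0$. Apply (6) to the pairs $(u,e)$ with step $t_k$ and sum $\tau_k$, and to the pairs $(\lambda,h)$ with step $s_k$ and sum $\sigma_k$. Multiply the second identity by $t/s$ and add. By (8), the last terms have the same coefficient $-2\tau_k\tau_{k-1}/t_k$, which vanishes for $k=1$. For $k\ge2$, (10) and monotonicity give
$$\begin{aligned}&\langle e^k-e^{k-1},u^k-u^{k-1}\rangle+\langle h^k-h^{k-1},\lambda^k-\lambda^{k-1}\rangle\\&\qquad=\langle\pi^k-\pi^{k-1},u^k-u^{k-1}\rangle+\langle\xi^k-\xi^{k-1},\lambda^k-\lambda^{k-1}\rangle\ge0.\end{aligned}$$
Therefore
$$V_k-V_{k-1}\le E_k^2-a_1^2-a_2^2,\qquad a_1=\frac{\tau_k}{t_k}\|u^k-\bar u\|,\qquad a_2=2\alpha\tau_k\|\lambda^k-\bar\lambda\|.$$
Steps 2–4 give
$$e^k-g^k=d^k/t_k+A^\top(\bar\lambda-\lambda^k),\qquad h^k-\tilde g^k=A(u^k-\bar u).$$
By (7) and (8),
$$E_k^2\le\tfrac14(a_1+a_2)^2+\tfrac14a_1^2\le\tfrac34(a_1^2+a_2^2).$$
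Hence $V_k-V_{k-1}\le-E_k^2/3$, which proves (11).

We now omit the index $k$. For $v\in\Omega$, (10) gives
$$\langle\pi,u-v\rangle=\langle e,u-v\rangle+\langle h,\lambda\rangle-\rho\|\lambda\|.$$
Using this to eliminate $\langle h,\lambda\rangle$ from $V$, we obtain
$$V=\|\tau e+z\|^2-\|z\|^2+R^2\|h\|^2+2\omega\tau\big(\langle\pi,u-v\rangle+\rho\|\lambda\|\big),$$
and (12) follows. Eliminating $\langle e,u\rangle$ instead, we obtain
$$V=\|\tau e+v\|^2-\|v\|^2+R^2\|h\|^2+2\tau\langle\pi,u-v\rangle+2\tau\big(\rho\|\lambda\|-(1-\omega)\langle h,\lambda\rangle\big).$$
The last term is nonnegative if $(1-\omega)\|h\|\le\rho$. Since $\langle T(v),u-v\rangle\le\langle T(u),u-v\rangle\le\langle\pi,u-v\rangle$, this proves (13). ∎

For $q>1$, the weight $\tau_k$ of $e^k$ in (12) grows geometrically, while the weight $\omega_k\tau_k$ on the right stays bounded. This leads to the main result.

**Theorem 3.2** Let $\mathcal U$ have diameter at most $D$, and let $\varepsilon>0$, $0<\delta\le\alpha D$ and $H\ge1$. Suppose there are $v\in\Omega$, $\ell\in\mathbb R^m$ and $e^\circ\in T(v)+N_{\mathcal U}(v)-A^\top\ell$ with
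$$D\|e^\circ\|+\delta\|\ell\|\le H\varepsilon D.\tag{14}$$
Run Algorithm 3.1 with
$$\eta=\frac\delta{8\alpha D},\qquad q=1+\eta,\qquad t=\frac{\eta D}{2H\varepsilon},\qquad\rho=\frac\delta2.$$
Then the following statements hold.

(1) The iterate $(u^N,\lambda^N)$ is an $(\varepsilon,\delta)$-solution for
$$N=\left\lceil\frac{\ln(1+5H)}{\ln q}\right\rceil\le1+\frac{9\alpha D}\delta\ln(1+5H).$$

(2) If $f_i$ is $L_i$-Lipschitz, these $N$ iterations use $O(N+L_iD/\varepsilon)$ evaluations of $f_i$ and projections onto $\mathcal X_i$. The implied constant is absolute, and $L_i$ need not be known.

**Proof.** (1) The bound on $N$ follows from $1/\ln q\le1+1/\eta$. We have $1+5H\le q^N\le\frac98(1+5H)$, and in particular $\omega_N\le\frac16$. By (9),
$$\frac{5D}{2\varepsilon}\le\tau_N\le\frac{3D}\varepsilon,\qquad\omega_N\tau_N\le\frac D{2H\varepsilon},\qquad R_N\rho\ge\frac53D.\tag{15}$$
Put $\chi=\max\{1,\|h^N\|/\rho\}$. Then $\|Au^N-b\|\le\|h^N\|+\rho\le\chi\delta$. Monotonicity of $T+N_{\mathcal U}$ and (14) give
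$$\langle\pi^N,u^N-v\rangle\ge\langle e^\circ,u^N-v\rangle+\langle\ell,Au^N-b\rangle\ge-\chi H\varepsilon D.$$
Both $0$ and $z^N$ belong to $\mathcal U$, so $\|z^N\|\le D$. Thus (12) yields
$$\|\tau_Ne^N+z^N\|^2+R_N^2\|h^N\|^2\le(1+\chi)D^2.\tag{16}$$
If $\chi>1$, then (15) and (16) give $\frac{25}9\chi^2\le1+\chi$, which is impossible. So $\chi=1$, that is, $\|h^N\|\le\rho$. It follows that $\|Au^N-b\|\le\delta$ and
$$\langle\lambda^N,Au^N-b\rangle=\langle\lambda^N,h^N\rangle-\rho\|\lambda^N\|\le0.$$
Finally, (16) gives $\tau_N\|e^N\|\le(1+\sqrt2)D$, so $\|e^N\|\le\varepsilon$ by (15).

(2) The map $F$ in Step 2 is $(1+t_kL_i)$-Lipschitz. By Lemma 2.3 the total count is $O(N+\tau_NL_i)$, and $\tau_N\le3D/\varepsilon$. ∎

**Remark 3.1** Condition (14) is not a constraint qualification. For any feasible $v$, it holds with $\ell=0$ and $H=\max\{1,\|T(v)\|/\varepsilon\}$. If $(u^*,\lambda^*)\in\mathcal W^*$, it also holds with $e^\circ=0$ and $H=\max\{1,\delta\|\lambda^*\|/(\varepsilon D)\}$. This proves (4). Since (3) can be checked, one may try $H=2,4,16,256,\dots$ when $H$ is unknown. The total number of iterations is then still of order (4).

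We next drop the boundedness of $\mathcal U$ and all parameters except $\alpha$. The *error* of an iterate of Algorithm 3.1 is the computable number $\|e^k\|+\|Au^k-b\|$.

**Algorithm 3.2**

**Step 0:** Choose $u^0\in\mathcal U$ and set $\kappa=1$, $j=1$. Start Algorithm 3.1 with $q=1$, $t=1/(2\alpha)$ and $\rho=0$. Call this the *basic run*.

**Step 1:** Continue the basic run to iteration $N_j=j2^j$, and let $w^{(j)}$ be that iterate. If its error is at most $2^{-j}$, go to Step 4.

**Step 2:** Make a separate run of Algorithm 3.1 from $u^0$, called a *sweep*, with $N_j$ iterations and
$$q=2^{2^{-j}},\qquad t=q-1,\qquad\rho=\kappa2^{-j}.$$

**Step 3:** If the sweep ends with $\|h^{N_j}\|>\rho$, double $\kappa$. Otherwise, replace $w^{(j)}$ by the last iterate of the sweep if that iterate has smaller error.

**Step 4:** Output $w^{(j)}=(u^{(j)},\lambda^{(j)})$. Increase $j$ by one and return to Step 1.

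Let $\Delta_j$ be the error of $w^{(j)}$, and let $K_j$ be the total number of iterations made up to this output. Then $N_j\le K_j\le3N_j$. The primal steps are uniformly bounded, so a Lipschitz block uses $O(K_j)$ projections and evaluations.

**Theorem 3.3** Suppose that $\Omega^*\ne\emptyset$. Then Algorithm 3.2 has the following properties, where the implied constants depend on the problem and on $u^0$.

(1) $\Delta_j\to0$, and hence $\sup_{\beta>0}\|r(w^{(j)},\beta)\|/\beta\to0$. Moreover,
$$\langle T(u^{(j)}),u^{(j)}-v\rangle\le(1+\alpha)2^{-j}\|v-u^0\|^2\qquad\forall v\in\Omega,\tag{17}$$
and every cluster point of $\{u^{(j)}\}$ lies in $\Omega^*$.

(2) If $\mathcal W^*\ne\emptyset$, the whole sequence $\{w^{(j)}\}$ converges to $P_{\mathcal W^*}(u^0,0)$, and $\Delta_j=O(1/K_j)$.

(3) If $\Omega^*$ is bounded, then $\Delta_j=O(\ln K_j/K_j)$ and $\operatorname{dist}(u^{(j)},\Omega^*)\to0$, whether or not $\mathcal W^*$ is empty.

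**Proof.** For the basic run write $w^k=(u^k,\lambda^k)$, $\Phi^k=(e^k,h^k)$ and $\Psi^k=(g^k,\tilde g^k)$. Here $s=t$, $\tau_k=R_k=kt$ and $\theta_k=(k-1)/k$. Also $\Phi^k\in Q(w^k)+N_{\mathcal W}(w^k)$ and $E_k=kt\|\Phi^k-\Psi^k\|$. The definitions and (11) give
$$w^k+t\Psi^k=\theta_kw^{k-1},\qquad k^2t^2\|\Phi^k\|^2+2kt\langle\Phi^k,w^k\rangle+\frac13\sum_{i\le k}E_i^2\le0.\tag{18}$$

(1) We first show that $Q+N_{\mathcal W}$ takes arbitrarily small values. Fix $u^*\in\Omega^*$, and let $v_n$ minimize
$$\langle T(u^*),v-u^*\rangle+\tfrac12\|v-u^*\|^2+\tfrac n2\|Av-b\|^2$$
over $\mathcal U$. The minimum is at most zero, so $\{v_n\}$ is bounded and $Av_n-b\to0$. A cluster point $v$ lies in $\Omega$ and satisfies $\langle T(u^*),v-u^*\rangle+\frac12\|v-u^*\|^2\le0$, which forces $v=u^*$. With $\ell_n=-n(Av_n-b)$, the optimality condition reads
$$T(v_n)-T(u^*)-(v_n-u^*)\in T(v_n)+N_{\mathcal U}(v_n)-A^\top\ell_n.$$
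The left side tends to zero, which proves the claim.

Given $\zeta>0$, choose $w^\circ$ and $\Phi^\circ\in(Q+N_{\mathcal W})(w^\circ)$ with $\|\Phi^\circ\|\le\zeta$. Put
$$\Gamma_k=\big(\|\Phi^k\|^2+\tfrac13\|\Phi^k-\Psi^k\|^2\big)^{1/2}.$$
Then $\|\Psi^k\|\le2\Gamma_k$ by the Cauchy–Schwarz inequality, so $\|w^k\|\le2t\sum_{i\le k}\Gamma_i$. Monotonicity gives $\langle\Phi^k,w^k\rangle\ge-(\Gamma_k+\zeta)\|w^\circ\|-\zeta\|w^k\|$. By (18),
$$\Gamma_k^2\le\frac{2\|w^\circ\|(\Gamma_k+\zeta)}{kt}+\frac{4\zeta}k\sum_{i\le k}\Gamma_i.$$
Applied at the indices where $\Gamma_k=\max_{i\le k}\Gamma_i$, this shows that $\{\Gamma_k\}$ is bounded. Taking upper limits then gives $\limsup\Gamma_k\le4\zeta$. Hence $\Phi^k\to0$. Step 3 never increases the error, so $\Delta_j\to0$, and (5) applies.

Every output satisfies the hypothesis of (13): the basic run has $\omega_k=1$, and an accepted sweep has $\|h^{N_j}\|\le\rho$. The corresponding values of $\tau_{N_j}$ are $N_j/(2\alpha)$ and $2^j-1$. This proves (17). Cluster points are feasible, and (17) shows that they solve (1).

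(2) This part follows the usual behaviour of anchored methods; compare [21]. Let $w^*=P_{\mathcal W^*}(0)$ and $D_k=\|w^k-w^*\|$. Since $\langle\Phi^k,w^k-w^*\rangle\ge0$, (18) gives
$$\|kt\Phi^k+w^*\|^2+\frac13\sum_{i\le k}E_i^2\le\|w^*\|^2.$$
Thus $\|\Phi^k\|\le2\|w^*\|/(kt)$ and $E_k\to0$. Because $1/N_j=o(2^{-j})$, the test in Step 1 succeeds for all large $j$. It remains to prove $D_k\to0$.

We have $t\langle\Psi^k,w^k-w^*\rangle\ge-E_kD_k/k$. Subtract $w^*$ from the first relation in (18), square, and multiply by $k$. The result is
$$kD_k^2-(k-1)D_{k-1}^2\le\|w^*\|^2-\theta_k\|w^{k-1}\|^2+2E_kD_k.\tag{19}$$
Whenever $D_k\ge D_{k-1}$, this implies $D_k^2\le\|w^*\|^2+2E_kD_k$. So $\{w^k\}$ is bounded. Its cluster points lie in $\mathcal W^*$ because $\Phi^k\to0$, and therefore $\liminf\|w^k\|\ge\|w^*\|$. The right side of (19) thus has nonpositive upper limit. Summing (19) and dividing by $k$ gives $D_k\to0$.

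(3) Consider the closed convex set
$$\mathcal C=\{u\in\mathcal U:\ \|Au-b\|\le1,\ \ \langle T(v),u-v\rangle\le\|v\|^2\ \ \forall v\in\Omega\}.$$
It contains $\Omega^*$. If it were unbounded, it would contain a ray $u^*+\mathbb R_+d$ with $u^*\in\Omega^*$ and $d\ne0$. Then $Ad=0$ and $\langle T(v),d\rangle\le0$ for all $v\in\Omega$. By Lemma 2.1(2) the ray would lie in $\Omega^*$. Hence $\mathcal C$ is bounded. By part (1), $u^{(j)}\in\mathcal C$ for large $j$, and so $\operatorname{dist}(u^{(j)},\Omega^*)\to0$.

For the rate, fix $v\in\Omega$ and put
$$c_0=\|v\|+\|T(v)\|,\qquad c_1=\max\Big\{3\exp(5)\,c_0,\ \max_{u\in\mathcal C}\|u\|\Big\},\qquad\kappa^*=4\alpha(2c_1+c_0).$$
Consider a sweep at a stage $j\ge3$, and write $\eta=q-1$. Then $\eta\le2^{-j}\le\frac18$, $\tau_k=q^k-1$ and $\omega_k\tau_k=1-\omega_k$. Also $\kappa\le2^{j-1}$, so $\rho\le\frac12$.

Put $Y_k=(1-\omega_k)\|u^k\|+c_0$. We have
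$$\|z^k\|\le(1-\omega_k)\|u^k\|+\|v\|,\qquad\langle\pi^k,u^k-v\rangle\ge-\|T(v)\|(\|u^k\|+\|v\|).$$
So the right side of (12) is at most $Y_k^2$. Consequently
$$\tau_k\|e^k\|\le2Y_k,\qquad(1-\omega_k)\|h^k\|\le2\alpha\eta Y_k,\tag{20}$$
and, by the Cauchy–Schwarz inequality,
$$\tau_k\|g^k\|\le\|z^k\|+\|\tau_ke^k+z^k\|+E_k\le3Y_k.$$
Now $u^k=\theta_ku^{k-1}-(1-\theta_k)\tau_kg^k$ and $(1-\theta_k)(1-\omega_k)=\eta/q$. Hence
$$(1-3\eta)\|u^k\|\le\theta_k\|u^{k-1}\|+3(1-\theta_k)c_0.$$
As $\eta\le\frac18$, the numbers $M_k=\max\{\|u^k\|,3c_0\}$ satisfy $M_k\le(1+5\eta)M_{k-1}$. In particular, $M_k\le c_1$ for $k\le2^j$.

For $k>2^j$ we have $\omega_k\le\frac12$ and $\tau_k\ge1$. For these $k$, (13) and $\|Au^k-b\|\le\|h^k\|+\rho$ give
$$\|h^k\|\le\rho\quad\Longrightarrow\quad u^k\in\mathcal C.\tag{21}$$
Suppose that $\kappa\ge\kappa^*$, $k>2^j$ and $M_{k-1}\le c_1$. Then $M_k\le2c_1$, so (20) gives $\|h^k\|\le\kappa^*2^{-j}\le\rho$. By (21), $M_k\le c_1$. By induction, the sweep ends with $\|h^{N_j}\|\le\rho$.

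It follows that $\kappa$ is doubled only finitely often. So for all large $j$, either the test in Step 1 succeeds or the sweep ends with $\|h^{N_j}\|\le\rho$. In the second case, (20) and (21) bound the error of the sweep by
$$\frac{2(c_1+c_0)}{2^j-1}+2\kappa2^{-j}.$$
In both cases $\Delta_j=O(2^{-j})$. Finally, $2^{-j}=j/N_j\le3\log_2K_j/K_j$. ∎

We now show that Theorem 3.2 is sharp. The examples have one block; further blocks $\mathcal X_i=\{0\}$ can be added. Part (2) below is a form of a known bound [15, 20], included to cover our definition of solution.

**Theorem 3.4** Let $\alpha,D,\varepsilon>0$, $H\ge2$ and $0<\delta\le\alpha D/200$. Suppose a deterministic method returns an $(\varepsilon,\delta)$-solution of every problem, in every dimension, that satisfies the assumptions of Theorem 3.2 with these constants.

(1) If it accesses $A$ only through products with $A$ and $A^\top$, it needs at least $\alpha D\ln H/(128\delta)$ products in the worst case. This holds even for problems in which $\mathcal U$ is a known ball, $T$ is a known constant, and a multiplier of norm at most $H\varepsilon D/\delta$ exists.

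(2) If it accesses $T$ only through evaluations and $\varepsilon\le LD/2000$, it needs at least $LD/(3000\varepsilon)$ evaluations in the worst case over $L$-Lipschitz operators.

**Proof.** Let $N$ be the worst-case count in question, which we may assume finite. In both parts $\mathcal U$ is the ball of radius $D/2$ about the origin, $b=0$, and $B,c$ are as in Lemma 2.4.

(1) Take $\gamma=16\delta/(\alpha D)$, $A=\alpha B^\top$ and $T\equiv H\varepsilon c$. Condition (14) holds with $v=0$ and $\ell=0$. The multiplier $H\varepsilon B^{-1}c/\alpha$ has norm at most $H\varepsilon D/(4\delta)$.

If $\|Au\|\le\delta$, then $\|u\|\le4\delta/(\gamma\alpha)=D/4$, so $N_{\mathcal U}(u)=\{0\}$. An $(\varepsilon,\delta)$-solution therefore gives a vector $y=\alpha\lambda/(H\varepsilon)$ with $\|By-c\|\le1/H$. By Lemma 2.4,
$$N+1\ge\frac{\alpha D\ln H}{64\delta}.$$
The right side exceeds $2$, and the claim follows.

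(2) Take $\gamma=128\varepsilon/(LD)$, $A=0$ and
$$T(x,z)=(LB^\top z,\ 8\varepsilon c-LBx).$$
This operator is monotone and $L$-Lipschitz. It vanishes at $u^\circ=(8\varepsilon B^{-1}c/L,0)$, and $\|u^\circ\|\le D/4$, so (14) holds.

Suppose $\|T(u)+\mu u\|\le\varepsilon$, where $\mu\ge0$ and $\mu=0$ unless $\|u\|=D/2$. Since $\langle T(u),u-u^\circ\rangle=0$, we get $\mu\|u\|D/4\le3\varepsilon D/4$. Hence $\|T(u)\|\le4\varepsilon$, and $y=Lx/(8\varepsilon)$ satisfies $\|By-c\|\le\frac12$. An evaluation of $T$ costs two products, so Lemma 2.4 gives
$$2N+1\ge\frac{LD\ln2}{512\varepsilon}>2.$$
This implies the claim. ∎

**Remark 3.2** Fix $p$, and let $H\ge2$ and $\delta\le\alpha D/200$. For $L$-Lipschitz operators, Theorems 3.2 and 3.4 show that the optimal dimension-free deterministic count of evaluations, projections and products together is
$$\Theta\left(\frac{LD}\varepsilon+\frac{\alpha D}\delta\ln H\right).$$
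The diameter in Theorem 3.2 cannot be replaced by a bound on $\operatorname{dist}(u^0,\Omega^*)$. Indeed, if $\mathcal U=\mathbb R^n$ in part (1) of the last proof, then $u^0=0$ solves (1) and $\gamma$ may be taken arbitrarily small.

The last result explains why Theorem 3.3(3) asserts convergence to the solution set and not to a point.

**Theorem 3.5** In $\mathbb R^4$, let $T\equiv(0,1,0,0)$, let the linear constraint require the fourth coordinate to be zero, and let $u^0=(0,0,0,1)$. Consider any deterministic method that accesses $\mathcal U$ only through $P_{\mathcal U}$, with finitely many calls before each output. There is a compact convex set $\mathcal U\subseteq[0,1]^4$ containing $u^0$ such that $\Omega^*\ne\emptyset$, but the method does not output an infinite sequence converging to a point of $\Omega^*$.

**Proof.** Call the fourth coordinate the *height*. For a nonconstant affine function $\varphi:[0,1]\to[0,1)$ and a closed interval $I\subseteq[0,1]$, put
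$$\mathcal F(\varphi,I)=\{(x,y,z,0):\ 0\le x\le1,\ \varphi(x)\le y\le1,\ z\in I\}.$$
We maintain a compact convex set $\mathcal S\ni u^0$ whose points of height zero form a set $\mathcal F(\varphi,I)$ with $I$ nondegenerate. All answers given so far will be projections onto $\mathcal S$ and will have positive height. Initially $\varphi(x)=x/2$, $I=[0,1]$, and $\mathcal S$ is the convex hull of $\mathcal F(\varphi,I)$ and $u^0$.

Given admissible $\varphi'\ge\varphi$ and $I'\subseteq I$, we may *shrink* $\mathcal S$ to
$$\operatorname{conv}\big((\mathcal S\cap\{\text{height}\ge\zeta\})\cup\mathcal F(\varphi',I')\big).$$
The points of height zero in this compact set are exactly $\mathcal F(\varphi',I')$. For small $\zeta>0$, it retains any prescribed finite set of points of $\mathcal S$ of positive height. We always retain $u^0$ and all earlier answers, so those answers remain correct projections.

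At a query $a$, let $v=P_{\mathcal S}(a)$. If $v$ has positive height, answer $v$. Otherwise, choose a nondegenerate closed interval $I'\subseteq I$ that omits the third coordinate of $v$. By uniqueness of the projection,
$$\operatorname{dist}(a,\mathcal F(\varphi,I'))>\|a-v\|.$$
So some point $v'\ne v$ on the segment from $v$ to $u^0$ is closer to $a$ than $\mathcal F(\varphi,I')$ is. Shrink $\mathcal S$ using $(\varphi,I')$ and retaining $v'$. The new projection of $a$ has positive height, and we give it as the answer.

Let $x_\varphi\in\{0,1\}$ be the minimizer of $\varphi$. Whenever the method outputs a point whose first coordinate is within $\frac13$ of $x_\varphi$, we *switch*: we shrink $\mathcal S$ using some $\varphi'\ge\varphi$ whose slope has the opposite sign. This is possible because $\max\varphi<1$.

Let $\mathcal U$ be the intersection of all the sets $\mathcal S$. It contains every answer, so the run is a valid run on $\mathcal U$. The set $\Omega$ is a nested intersection of nonempty compact sets, so $\Omega^*\ne\emptyset$.

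If there are infinitely many switches, the first coordinate of the outputs is infinitely often at most $\frac13$ and infinitely often at least $\frac23$. If there are finitely many, every solution has first coordinate $x_\varphi$ for the final $\varphi$, while all later outputs differ from it by more than $\frac13$ in that coordinate. In neither case do the outputs converge to a solution. ∎

## 4 Conclusions

For separable VIs with continuous monotone operators, fast decay of the residual does not require a Lagrange multiplier. On bounded sets, Algorithm 3.1 attains the bound (4), which for $\delta\le\alpha D/200$ is the best dimension-free bound for deterministic methods. On unbounded sets, Algorithm 3.2 keeps the global convergence proved in [13] and has residual $O(\ln K/K)$ whenever the primal solution set is nonempty and bounded.

Two limits should be noted. Under continuity alone we bound the number of iterations and matrix-vector products, and prove only that each block step is finite. The lower bounds of Theorem 3.4 use growing dimensions, so they do not exclude faster rates on a fixed problem.
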